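\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\trace}{trace}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}
\title[On-line tracking with minimax risk]
{On-line tracking of a smooth regression function with nearly exact
minimax risk for every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We track a function from the Stone--Ibragimov--Khasminskii class and its
derivatives under arbitrary sampling times and noise variances. For every
$\eps>0$ we construct an on-line estimator whose risk, at every step, is at
most $1+\eps$ times the minimax risk based on the entire past. Its memory
depends only on $\eps$ and the smoothness. For Gaussian noise the comparison
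is with all estimators, and for noise with two moments it is with all linear
estimators. We also give explicit gains that make the Kalman type tracker
minimax up to a factor depending only on the smoothness. Neither estimator
has a boundary layer.
\end{abstract}
\maketitle

\section{Introduction}

We study the tracking of a function $f$ from observations
\begin{equation}\label{model}
X_i=f(t_i)+\sigma_i\xi_i,\qquad t_1<t_2<\dots,
\end{equation}
where the $\xi_i$ are uncorrelated, $E\xi_i=0$, $E\xi_i^2=1$ and
$\sigma_i>0$. The deterministic sequence $(t_i,\sigma_i)$ is called the
design. It is revealed one term at a time and is otherwise arbitrary. For
$\beta=k+\alpha$, $\alpha\in(0,1]$, the function belongs to the class
\cite{St,IK}
\[
\Sigma=\Sigma(\beta,L)=\{f\in C^k(\mathbb R):[f]\le L\},\qquad
[f]=\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^\alpha}.
\]
Functions given on an interval are extended by Taylor polynomials.

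For $t_i=i/n$ and $\sigma_i=\sigma$, Khasminskii and Liptser \cite{KL},
following \cite{CKL}, introduced a recursion of Kalman type for
$f,f',\dots,f^{(k)}$ with a constant gain $\mathfrak q$. Their result reads
as follows.
\begin{quote}\it
If the characteristic roots of the recursion are distinct and lie in the
open left half-plane, then for
$t_i\ge c(\mathfrak q)n^{-1/(2\beta+1)}\log n$
\begin{equation}\label{old}
\varlimsup_{n\to\infty}\sup_f\sum_{j=0}^k n^{\frac{2(\beta-j)}{2\beta+1}}
E\big(\widehat{f^{(j)}}(t_i)-f^{(j)}(t_i)\big)^2\le C(\mathfrak q).
\end{equation}
\end{quote}
Goldentayer and Liptser \cite{GL} took $\beta=k+1$, derived an expression
for $C(\mathfrak q)$ by evaluating the bias at $f^{(k+1)}\equiv\pm L$, and
minimized it over a one-parameter family of Kalman gains. These results are
asymptotic, need an equidistant design and exclude an initial layer.
Moreover, the best gain does not give the minimax constant, already for
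$k=0$ (see Example 2). Tracking rates in more general models are given in
\cite{BS}.

More is known if all observations may be kept. The minimax linear estimator
solves a convex program involving the whole design, and for a scalar
functional in Gaussian noise it is within the factor $1.25$ of minimax
(Donoho \cite{D}; see also \cite{AK18,Gao}). Nonlinear estimators can be
strictly better \cite{SS}. Ga\"{\i}ffas \cite{Ga} found the rates for
degenerate design densities; his bounds for a given design involve the
smallest eigenvalue of a local design matrix. Under a memory constraint,
Quan and Lin \cite{QL} estimate the whole function in one pass by basis
expansions, and Avrachenkov and Freidovich \cite{AF} propose a sliding window
spline for irregular samples. We know of no earlier estimator of bounded
memory that is minimax for every design, even up to a constant factor.

In this paper we show that bounded memory costs arbitrarily little.
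Theorem~\ref{T1} gives an on-line estimator that stores a bounded number of
linear statistics and attains the minimax risk up to a factor arbitrarily
close to one, for all $\beta$, all designs and all times. Theorem~\ref{T2}
shows that a constant factor is attained by the $(k+1)$-dimensional Kalman
recursion itself, once its gain follows the design in a simple way.

\section{The choice of statistics and of the filter gain}

\subsection{Preliminaries}
Let $F=(f,f',\dots,f^{(k)})^*$, where $^*$ denotes transposition. Fix
$i\ge k+1$, a time $t\ge t_i$ and a nonzero square matrix $D$. We estimate
$\theta(f)=DF(t)$ from $X_1,\dots,X_i$. The risk of $\widehat\theta$ is
\[
\mathcal R(\widehat\theta)=\sup_{f\in\Sigma}E|\widehat\theta-\theta(f)|^2 .
\]
Let $R^*$ be its infimum over all estimators when the $\xi_l$ are
independent and Gaussian. Let $R^{\lin}$ be its infimum over linear
estimators, which does not depend on the law of the noise. In both cases the
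estimators may use the entire past and the design.

Put $\mu=\sum_{l\le i}\sigma_l^{-2}\delta_{t_l}$. Then \eqref{model} reads
$X=f+\xi$ in $L_2(\mu)$, where $\xi$ has zero mean and identity covariance.
More generally, for a finitely supported measure $\nu$ and $\rho\ge0$, put
\begin{equation}\label{robust}
R^*(\nu,\rho)=\inf_{\widehat\theta}\ \sup_{f\in\Sigma,\ \|u\|_\nu\le\rho}
E|\widehat\theta(f+u+\xi)-\theta(f)|^2,
\end{equation}
where $\|\cdot\|_\nu$ is the norm of $L_2(\nu)$ and $\xi$ is a standard
Gaussian vector in that space. Define $R^{\lin}(\nu,\rho)$ likewise. Thus
$R^*=R^*(\mu,0)$ and $R^{\lin}=R^{\lin}(\mu,0)$.

We write $\cP$ for the polynomials of degree at most $k$. The letters $C,c$
denote positive constants depending only on $\beta$.

\subsection{The block estimator}
For a set $B$ of consecutive design points, let $\ell(B)$ be its diameter
and $\|\cdot\|_B$ the norm of $L_2(\mu|_B)$. Put
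\[
J(B)=\min\{\|\pi\|_B^2:\ \pi\in\cP,\ \pi^{(k)}\equiv1\},\qquad
\omega(B)=L\,\ell(B)^\alpha\sqrt{J(B)}.
\]
Given $\eps\in(0,1)$, set
\begin{equation}\label{par}
M=\lceil\eps^{-1/\alpha}\rceil,\quad N=\lceil\eps^{-3/\alpha^2}\rceil,\quad
\delta=\frac{\eps^{5/4}}{\sqrt{MN+1}},\quad \rho=2\eps^{5/4}.
\end{equation}

\emph{Update.} A new point $t_i$ joins the current block $B$ if
$\omega(B\cup\{t_i\})\le\delta$. Otherwise it opens a new block. Only the
last $MN+1$ blocks are kept. For each of them we store its first point and
the sums
\[
\sum_{t_l\in B}\sigma_l^{-2}t_l^j\quad(j\le2k+1),\qquad
\sum_{t_l\in B}\sigma_l^{-2}t_l^jX_l\quad(j\le k).
\]
These numbers suffice for the test $\omega\le\delta$. The cost of an update
depends only on $k$.

\emph{Output.} If $B$ has at most $k+1$ points, the stored sums determine
its points, weights and observations, and we put $\nu_B=\mu|_B$ and $Y=X$ on
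$B$. Otherwise let $\nu_B$ be the Gauss quadrature rule for $\mu|_B$ with
$k+1$ nodes. It is a positive measure on the convex hull of $B$ with the same
moments as $\mu|_B$ up to order $2k+1$ \cite[Ch.~III]{Sz}. At its nodes, let
$Y$ be the values of the weighted least squares polynomial of degree $k$
fitted to $X$ on $B$. Both $\nu=\sum_B\nu_B$ and $Y$ are functions of the
stored numbers.

Finally, apply to $Y$ any estimator that attains $R^*(\nu,\rho)$ up to the
factor $1+\eps$, and call the result $\widehat\theta^{\,*}_\eps$. Define
$\widehat\theta^{\,\lin}_\eps$ in the same way from $R^{\lin}(\nu,\rho)$.
This last step is a minimax problem with at most $(k+1)(MN+1)$ observations,
whatever $i$ is.

\begin{theorem}\label{T1}
There are $C$ and $\eps_0>0$, depending only on $\beta$, with the following
property. For $\eps\le\eps_0$ the block estimator stores at most
$C\eps^{-4/\alpha^2}$ real numbers, and for every $L>0$, every design, every
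$i\ge k+1$, every $t\ge t_i$ and every $D\ne0$:
\begin{enumerate}
\item[(a)] if the $\xi_l$ are independent and Gaussian, then
$\mathcal R(\widehat\theta^{\,*}_\eps)\le(1+C\eps)R^*$;
\item[(b)] for any noise in \eqref{model},
$\mathcal R(\widehat\theta^{\,\lin}_\eps)\le(1+C\eps)R^{\lin}$.
\end{enumerate}
The stored numbers do not depend on $t$ or $D$.
\end{theorem}

\begin{remark}
Take $t_i=i/n$ and $D=\mathrm{diag}(n^{(\beta-j)/(2\beta+1)})_{j\le k}$.
Then $\mathcal R$ is the quantity in \eqref{old}. The tracker of
\cite{KL,GL} is affine in the data, and a constant term cannot lower the
risk because $\Sigma$ is symmetric. By {\rm(b)}, no choice of
$\mathfrak q$ beats the block estimator by more than $1+C\eps$, at any $n$
and any $i\ge k+1$. The usual local polynomial bound gives $R^{\lin}=O(1)$
as soon as $t_i\ge n^{-1/(2\beta+1)}$, so the logarithm in \eqref{old}
disappears. At earlier times the estimator is still nearly minimax.
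\end{remark}

\subsection{Explicit formulae for the Kalman gain}
Let $a$ be the $(k+1)\times(k+1)$ matrix with ones on the first
superdiagonal and zeros elsewhere, $A=(1,0,\dots,0)$ and
$\mathfrak b=(0,\dots,0,1)^*$. Define a scale $h$ by $h(u)=\infty$ for
$u<t_1$ and
\begin{equation}\label{h}
h(t_i)^{-2\beta}=h(t_i-)^{-2\beta}+\frac{L^2}{\sigma_i^2},\qquad
h(u)=h(t_i)+u-t_i\quad(t_i\le u<t_{i+1}).
\end{equation}
Put $\gamma^2(u)=2L^2h(u)^{2\alpha-1}$. We use the Kalman filter for the
auxiliary model $df^{(k)}=\gamma\,dW$, $u\ge t_1$, where $W$ is a Wiener
process and $F(t_1)$ is unknown. Between observations,
\[
\dot{\widehat F}=a\widehat F,\qquad
\dot P=aP+Pa^*+\gamma^2\mathfrak b\mathfrak b^*,
\]
and both equations are integrated in closed form. At an observation,
\begin{align*}
\mathfrak q_i&=\frac{P(t_i-)A^*}{AP(t_i-)A^*+\sigma_i^2},\qquad
P(t_i)=(I-\mathfrak q_iA)P(t_i-),\\
\widehat F(t_i)&=\widehat F(t_i-)+\mathfrak q_i\big(X_i-A\widehat F(t_i-)\big).
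\end{align*}
The filter starts at $t_{k+1}$ from the derivatives of the polynomial
interpolating $X_1,\dots,X_{k+1}$. The matrix $P(t_{k+1})$ is the error
covariance of this estimate in the auxiliary model.

\begin{theorem}\label{T2}
There is $C=C(\beta)$ such that for every $L>0$, every design, every noise in
\eqref{model}, every $i\ge k+1$, $t\in[t_i,t_{i+1})$ and $D\ne0$,
\[
\mathcal R\big(D\widehat F(t)\big)\le C\trace\big(DP(t)D^*\big)\le C^2R^*.
\]
\end{theorem}

The link between such filters and splines is classical \cite{W}, and varying
intensities have been studied asymptotically \cite{WDS}. The new ingredient
is the rule \eqref{h}. It never looks ahead and serves all times and all
derivatives at once.

\subsection{Example 1}
Let $\beta=1$ and $D=1$. Then $P=L^2h^2$, and the filter is
\[
\widehat f(t_i)=\widehat f(t_{i-1})
+\frac{L^2h(t_i)^2}{\sigma_i^2}\big(X_i-\widehat f(t_{i-1})\big).
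\]
Its risk is at most $P$. Indeed, between observations the square root of the
risk grows at rate at most $L$, and at an observation
$(1-\mathfrak q_i)^2P(t_i-)+\mathfrak q_i^2\sigma_i^2=P(t_i)$.
Lemma~\ref{mod} and \eqref{H2} below, applied to $f(x)=L(x-t+h(t))_+$, give
$P\le eR^*$. So the filter is within the factor $e$ of minimax for every
design. For $t_i=i/n$, $\sigma_i=\sigma$, the stationary value of the gain is
$(1+o(1))(2L/(n\sigma))^{2/3}$, which is the optimal constant gain found in
\cite{GL}.

\subsection{Example 2}
We show that a polynomial dependence of the memory on $1/\eps$ cannot be
avoided in Theorem~\ref{T1}(b). Let $\beta=L=1$. Consider any tracker
$Z_i=\Phi_iZ_{i-1}+\psi_iX_i\in\mathbb R^d$, $\widehat f(t_i)=c_i^*Z_i$, with
coefficients depending on the design. Take $t_i=i$ and
\[
m=2d,\qquad s=\frac{m(m+1)}2,\qquad
\sigma_i^2=\sigma^2=\sum_{j\ge0}j(m-j)_+=\frac{m^3-m}6 .
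\]
At a time $i\ge m$, let $K_j$ be the weight of $X_{i-j}$. A finite risk
requires $\sum K_j=1$. The function $f(i-x)=\min(x,m)$ shows that the risk is
at least
\[
Q(K)=\Big(\sum K_j\min(j,m)\Big)^2+\sigma^2|K|^2 .
\]
For $K^\circ_j=(m-j)_+/s$ the risk equals $Q(K^\circ)=\sigma^2m/s$, and all
partial derivatives of $Q$ at $K^\circ$ coincide. Hence
$R^{\lin}=\sigma^2m/s$ and $Q(K)\ge R^{\lin}+\sigma^2|K-K^\circ|^2$.

The weights of $X_1,\dots,X_m$ at the times $m,\dots,2m-1$ form a matrix of
rank at most $d$, since they factor through $Z_m$. For $K^\circ$ this matrix
is $s^{-1}(I-S)^{-2}$, with $S$ a shift, and its singular values are at least
$1/(4s)$. The squared Frobenius distance between the two matrices is
therefore at least $(m-d)/(16s^2)$. So $|K-K^\circ|^2\ge1/(32s^2)$ at one of
these times, and at that time
\[
\mathcal R\ge\Big(1+\frac1{192\,d^3}\Big)R^{\lin}.
\]

The formula for $R^{\lin}$, with rescaling and monotonicity in $\sigma$, also
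gives $R^{\lin}\sim1.101\,(L\sigma^2/n)^{2/3}$ for $t_i=i/n$ at a fixed
positive time; the constant is $6^{2/3}/3$. The best constant gain in
\cite{GL} gives $3\cdot2^{-4/3}\approx1.191$ instead.

\section{Error analysis}

\subsection{Notation}
Dividing $f$, $X_l$ and $\sigma_l$ by $L$, we assume from now on that $L=1$.
Let $T_ur\in\cP$ be the Taylor polynomial of $r$ at $u$, so that
\begin{equation}\label{taylor}
|(r-T_ur)^{(j)}(x)|\le[r]\,|x-u|^{\beta-j},\qquad j\le k.
\end{equation}
Randomized estimators may be used in \eqref{robust}. Averaging over the
auxiliary randomness does not increase the risk, and it turns an estimator
that is jointly linear in the data and the auxiliary noise into a linear
one.

\subsection{A two-sided bound}
The following estimate is standard; compare \cite{D}.

\begin{lemma}\label{mod}
Let $\nu$ have at least $k+1$ atoms. For a scalar target $\theta$ put
$\Omega=\sup\{\theta(f):[f]\le1,\ \|f\|_\nu\le1\}$. Then $\Omega<\infty$ and
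\[
\Omega^2/e\le R^*(\nu,0)\le R^{\lin}(\nu,0)\le2\Omega^2 .
\]
Consequently, for $\theta=DF(t)$, $D\neq0$, we have
$0<R^{\lin}(\nu,0)\le CR^*(\nu,0)<\infty$.
\end{lemma}

\begin{proof}
Interpolation at $k+1$ atoms and \eqref{taylor} show that $\Omega<\infty$.
Let $p_\pm$ be the densities of the data under $\pm f$. The Bayes risk of the
uniform prior on $\pm f$ is
\[
\theta(f)^2\int\frac{2p_+p_-}{p_++p_-}
\ge\theta(f)^2\Big(\int\sqrt{p_+p_-}\Big)^2=\theta(f)^2e^{-\|f\|_\nu^2},
\]
which gives the lower bound. Next, $|\theta(f)|\le\Omega(\|f\|_\nu+[f])$.
By the Hahn--Banach theorem, $\theta(f)=\int\phi f\,d\nu+\theta_2(f)$ with
$\|\phi\|_\nu\le\Omega$ and $|\theta_2(f)|\le\Omega[f]$. The estimator
$\int\phi X\,d\nu$ has risk at most $2\Omega^2$. The last claim follows row
by row.
\end{proof}

\subsection{Polynomial fit on a block}

\begin{lemma}\label{fit}
Let $\omega(B)>0$, let $I$ be the convex hull of $B$, $\ell=\ell(B)$, and let
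$\pi$ be the minimizer in the definition of $J(B)$. Let $\Pi$ be the
projection onto $\cP$ in $L_2(\mu|_B)$, and let $f\in\Sigma$.
\begin{enumerate}
\item[(i)] There is $q\in\cP$ with $|f-q|\le\ell^\alpha|\pi|\le\ell^\beta$ on
$I$. In particular, $\|f-q\|_B\le\omega(B)$.
\item[(ii)] If $p=\Pi(f+w)$, then on $I$
\[
|(f-p)^{(j)}|\le C\big(1+\|\Pi w\|_B/\omega(B)\big)\ell^{\beta-j},
\qquad j\le k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_0,\dots,\pi_k$ be the monic orthogonal polynomials of $\mu|_B$.
Their zeros are simple and lie in $I$, so $|\pi_j|\le\ell^j$ on $I$. Also
$\pi=\pi_k/k!$.

Fix $u\in I$. We have $|(f-T_uf)^{(k)}|\le\ell^\alpha$ on $I$. Interpolating
$f-T_uf$ at the $k$ zeros of $\pi$ gives (i).

Since $(x-u)^{k-j}\pi_j$ is monic of degree $k$, we have
$\ell^{k-j}\|\pi_j\|_B\ge k!\sqrt{J(B)}$. Expansion in the $\pi_j$ then gives
\[
\max_I|q'|\le C\ell^\beta\|q'\|_B/\omega(B)\qquad\text{for each polynomial }
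q'\in\cP.
\]
Apply this to $p-q=\Pi(f-q)+\Pi w$. Together with $|q-T_uf|\le2\ell^\beta$,
it bounds $|p-T_uf|$ on $I$ by the right side of (ii) with $j=0$. Markov's
inequality for polynomials and \eqref{taylor} give (ii).
\end{proof}

\subsection{Loss due to compression}
Let $\mu_0$ be the restriction of $\mu$ to the stored blocks. The symbol $R$
stands for either $R^*$ or $R^{\lin}$.

\begin{lemma}\label{comp}
The risk of the block estimator is at most $(1+\eps)R(\mu_0,2\rho)$.
\end{lemma}

\begin{proof}
Write $Y=UX$, where $U:L_2(\mu_0)\to L_2(\nu)$ acts block by block. On a
block with at most $k+1$ points it is the identity. On a larger block it is
$\Pi$ followed by evaluation at the nodes. That evaluation is an isometry of
$(\cP,\|\cdot\|_B)$ onto $L_2(\nu_B)$, because the quadrature is exact in
degree $2k$. Hence $UU^*=I$, and both $U$ and $U^*$ are contractions that
preserve polynomials from $\cP$.

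Each stored block has $\omega(B)\le\delta$. By Lemma~\ref{fit}(i) and
exactness for $\pi^2$, both $\|f-q\|_B$ and $\|f-q\|_{\nu_B}$ are at most
$\delta$ on a larger block. Summing over blocks,
\[
\|Uf-f\|_\nu\le2\delta\sqrt{MN+1}=\rho,\qquad \|U^*f-f\|_{\mu_0}\le\rho .
\]
Thus $Y=f+(Uf-f)+U\xi$, where $U\xi$ has identity covariance and is Gaussian
if $\xi$ is. The risk is therefore at most $(1+\eps)R(\nu,\rho)$.

Now let $Y'=f+u+\xi$ be an observation in $L_2(\nu)$ with
$\|u\|_\nu\le\rho$. With an independent standard Gaussian $\xi'$ in
$L_2(\mu_0)$, form $U^*Y'+(I-U^*U)\xi'$. This is a Gaussian vector with
identity covariance whose mean is within $2\rho$ of $f$. Hence
$R(\nu,\rho)\le R(\mu_0,2\rho)$.
\end{proof}

\section{Minimization of the risk with bounded memory}

\subsection{Motivation}
By Lemma~\ref{comp} and \eqref{par}, Theorem~\ref{T1} follows from
\begin{equation}\label{goal}
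R(\mu_0,2\rho)\le(1+C\eps)R(\mu,0).
\end{equation}
We have to show that the discarded observations are almost useless, even to
a nonlinear estimator. To this end we replace them by simulated observations
of another function, which coincides with $f$ at the present time and has
almost the same H\"older constant. Comparison of experiments by simulation is
Le Cam's method (see, e.g., \cite{BL}), and the splitting of a Gaussian
observation into two independent ones is also a known device \cite{N}.

The estimator built in this section only serves to prove \eqref{goal}, so it
may depend on the whole design. The noise is Gaussian here, which is no
restriction for linear estimators. Until Section~\ref{end} we assume that
some block has been discarded.

\subsection{Groups of blocks}
There are $MN$ stored blocks before the current one. For each of them, let
$B^+$ be $B$ together with the first point of the next block. By the update
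rule, $\omega(B^+)>\delta$.

Combine the sets $B^+$, $N$ consecutive ones at a time, into groups
$G_1,\dots,G_M$. Their convex hulls $I_m=[s_{m-1},s_m]$ are adjacent, $s_0$
is the first stored point, and $s_M\le t_i$. A point lies in at most two of
the sets $B^+$, and the lengths $\ell(B^+)$ in a group add up to $|I_m|$. By
Jensen's inequality,
\begin{equation}\label{super}
\omega(G_m)^2\ge\frac{|I_m|^{2\alpha}}2\sum_{B^+\subset G_m}
\frac{\delta^2}{\ell(B^+)^{2\alpha}}
\ge\frac{\delta^2N^{1+2\alpha}}2\ge\frac{\eps^{-5/2}}8 .
\end{equation}
The last step uses $\delta^2\ge\eps^{5/2}/(2MN)$, $M\le2\eps^{-1/\alpha}$ and
$N^{2\alpha}\ge\eps^{-6/\alpha}$. The exponent $1+2\alpha>1$ is what lets the
groups be informative while the total compression error stays small.

\subsection{Simulation of the past}
Let $\kappa=1+2C_0\eps$, with $C_0\ge1$ specified below, and
$\eta=\sqrt{\kappa^2-1}$. Given $X=f+\xi$ in $L_2(\mu_0)$ and an independent
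standard Gaussian $\xi'$, put
\[
X'=X+\eta\xi',\qquad X''=X-\xi'/\eta .
\]
These are independent observations of $f$ with noise levels $\kappa$ and
$\kappa/\eta$. Let $\Pi_m$ be the projection onto $\cP$ on $G_m$, and put
\[
p_m=\Pi_mX'',\qquad
\Gamma=1+\max_m\frac{\|\Pi_m(X''-f)\|_{G_m}}{\omega(G_m)}.
\]

Take smooth functions $0\le\chi_m\le1$, equal to $0$ on $(-\infty,s_{m-1}]$
and to $1$ on $[s_m,\infty)$, with $|\chi_m^{(j)}|\le C|I_m|^{-j}$ for
$j\le k+1$. Define
\[
f_m=\chi_mf+(1-\chi_m)p_m,\qquad
\widetilde f=\frac1M\sum_{m=1}^Mf_m=\chi f+\zeta,
\]
where $\chi=M^{-1}\sum\chi_m$ and $\zeta=M^{-1}\sum(1-\chi_m)p_m$. Since
$t\ge s_M$, we have $\theta(\widetilde f)=\theta(f)$.

Apply Lemma~\ref{fit}(ii) and the Leibniz rule to $f_m=p_m+\chi_m(f-p_m)$.
They show that the H\"older constant of $f_m^{(k)}$ on $I_m$ is at most
$C_0\Gamma$, with $C_0\ge1$ depending only on $\beta$. This fixes $C_0$. To
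the left of $I_m$ the function $f_m^{(k)}$ is constant, and to the right it
equals $f^{(k)}$. So for $x<y$,
\[
|f_m^{(k)}(y)-f_m^{(k)}(x)|\le(y-x)^\alpha+C_0\Gamma\,|I_m\cap[x,y]|^\alpha .
\]
By concavity, $\sum_m|I_m\cap[x,y]|^\alpha\le M^{1-\alpha}(y-x)^\alpha$.
Averaging over $m$ gives
\begin{equation}\label{hold}
[\widetilde f]\le1+C_0\Gamma M^{-\alpha}\le1+C_0\Gamma\eps .
\end{equation}
Each $(\eta/\kappa)^2\|\Pi_m(X''-f)\|^2_{G_m}$ is chi-squared with $k+1$
degrees of freedom, and $(\kappa/\eta)^2\le C/\eps$. By \eqref{super} and a
union bound,
\begin{equation}\label{tail}
\Pr(\Gamma>1+z)\le CM\exp(-c\eps^{-3/2}z^2),\quad\text{so}\quad
\Pr(\Gamma>2)\le C\eps^4,\quad E\Gamma^2\le C .
\end{equation}

With a further independent standard Gaussian $\xi''$ in $L_2(\mu)$, define
at all the points $t_1,\dots,t_i$
\[
\widetilde X=\chi X'+\zeta+\kappa\sqrt{1-\chi^2}\,\xi'' .
\]
No discarded observation is needed, because $\chi=0$ to the left of $s_0$.
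Conditionally on $X''$, the vector $\widetilde X$ is an observation of
$\widetilde f$ in $L_2(\mu)$ with noise level $\kappa$.

Let $\widehat\theta$ attain $R(\mu,0)$ up to the factor $1+\eps$, and put
$\vartheta=\kappa\,\widehat\theta(\widetilde X/\kappa)$. If $\Gamma\le2$,
then $\widetilde f/\kappa\in\Sigma$ by \eqref{hold}. Hence
\begin{equation}\label{good}
E|\vartheta-\theta(f)|^2\mathbf 1_{\{\Gamma\le2\}}
\le\kappa^2(1+\eps)R(\mu,0).
\end{equation}

\subsection{Proof of Theorem \ref{T1}}\label{end}
If no block has been discarded, take $\vartheta=\widehat\theta(X)$,
$\widetilde f=f$ and $\Gamma=1$. In both cases it remains to prove
\eqref{goal}. Note that $\mu_0$ has at least $k+1$ atoms.

\emph{Linear estimators.} The bias of a linear $\widehat\theta$ is linear in
the function. So the mean square error of $\vartheta$ given $\widetilde f$ is
at most $\max(\kappa,[\widetilde f])^2(1+\eps)R^{\lin}$. By \eqref{hold} and
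\eqref{tail}, the linear estimator $E(\vartheta\mid X)$ has risk
$R'\le(1+C\eps)R^{\lin}$. Its variance is at most $R'$, so its operator norm
is at most $\sqrt{R'}$. A perturbation $u$ with $\|u\|_{\mu_0}\le2\rho$
therefore raises the risk to at most $(1+2\rho)^2R'$. This proves
\eqref{goal} for $R^{\lin}$.

\emph{Arbitrary estimators.} Put $R_0=R^*(\mu_0,0)$ and $K=\eps^{-1/8}$. By
Lemma~\ref{mod} there is a linear estimator $S$, based on $\mu_0$, with risk
at most $CR_0$. Write $E_u$ for the expectation when $X=f+u+\xi$ and
$\|u\|_{\mu_0}\le2\rho$. Under each $E_u$, the vector
$(S-\theta(f))/\sqrt{R_0}$ is Gaussian with second moment at most $C$. In
particular, $R^*(\mu_0,2\rho)<\infty$.

Let $\vartheta^\circ$ be the point nearest to $\vartheta$ in the ball with
centre $S$ and radius $K\sqrt{R_0}$, and let
$\mathcal L=|\vartheta^\circ-\theta(f)|^2$. Then
\[
E_u\mathcal L^2\le CK^4R_0^2 .
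\]
If $\theta(f)$ lies in the ball, then
$\mathcal L\le|\vartheta-\theta(f)|^2$. For $u=0$ it lies outside with
probability at most $C\eps^4$. By \eqref{tail}, \eqref{good} and the
Cauchy--Schwarz inequality,
\[
E_0\mathcal L\le(1+C\eps)R^*+CK^2\eps^2R_0 .
\]
Let $\varphi_u$ be the joint density of $X$ and the auxiliary noise. Then
\[
\|\sqrt{\varphi_u}-\sqrt{\varphi_0}\|_2^2=2\big(1-e^{-\|u\|^2/8}\big)\le\rho^2 .
\]
Factoring $\varphi_u-\varphi_0$ as a difference of squares, we get
\[
|E_u\mathcal L-E_0\mathcal L|
\le\rho\Big(\sqrt{E_u\mathcal L^2}+\sqrt{E_0\mathcal L^2}\Big)
\le C\rho K^2R_0\le C\eps R_0 .
\]
Thus $R^*(\mu_0,2\rho)\le(1+C\eps)R^*+C\eps R_0$. Since
$R_0\le R^*(\mu_0,2\rho)<\infty$, the last term can be absorbed for
$\eps\le\eps_0$. This proves \eqref{goal} and the theorem. \qed

\section{Analysis of the Kalman filter}

It suffices to prove Theorem~\ref{T2} for each row of $D$. So $\theta(f)$ is
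now a scalar linear function of $F(t)$.

\subsection{The scale}
For $s\le u\le t$ and $\ell>0$ we have
\begin{gather}
h(u)\le h(s)+u-s,\qquad
h(u)^{-2\beta}\le\ell^{-2\beta}+\mu((u-\ell,u]),\label{H1}\\
\int_{x\le u}(x-u+h(u))_+^{2\beta}\,d\mu\le1,\qquad
\mu([u-h(u)/2,u])\le(2/h(u))^{2\beta},\label{H2}
\end{gather}
where \eqref{H2} is for $u\ge t_1$.

The first inequality is clear from \eqref{h}. For the second, note that
$h(x)^{-2\beta}$ and $(x-u+\ell)^{-2\beta}$ both solve
$y'=-2\beta y^{1+1/(2\beta)}$ between design points. The positive part of
their difference vanishes just after $u-\ell$, does not increase between
design points, and jumps by at most the atoms of $\mu$.

For \eqref{H2}, put $x_0=u-h(u)$. On $[x_0,u]$ we have $h(x)\ge x-x_0$. So
$((x-x_0)/h(x))^{2\beta}$ increases from $0$ to $1$, and its jump at $t_l$ is
$(t_l-x_0)^{2\beta}\sigma_l^{-2}$. This gives the first bound in \eqref{H2},
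and the second follows from it.

For $p\in\cP$ put $|p|_{u,\ell}=\max_{j\le k}|p^{(j)}(u)|\ell^{j-\beta}$, and
$|p|_{u,\infty}=0$. For $\ell\le\ell'$ and $|s-u|\le\ell$,
\begin{equation}\label{norm}
(\ell/\ell')^\beta|p|_{u,\ell}\le|p|_{u,\ell'}\le(\ell/\ell')^\alpha|p|_{u,\ell},
\qquad |p|_{s,\ell}\le e|p|_{u,\ell}.
\end{equation}
Also, $\ell^\beta|p|_{u,\ell}$ is comparable to the maximum of $|p|$ on any
subinterval of $[u-\ell,u+\ell]$ of length at least $c\ell$.

\subsection{The weights of the filter}
We use the following standard property of the Kalman filter with a diffuse
initial state \cite{AK85}. In the auxiliary model its output has the least
mean square error among linear estimators that are unbiased for every
$F(t_1)$, and $P$ is its error covariance. Hence the estimate of $\theta$ is
$\int\phi X\,d\mu$, where $\phi$ minimizes
\[
\int\phi^2d\mu+\int_{t_1}^t\gamma^2g^2\,du,\qquad
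g(u)=\int_{x\le u}\frac{(x-u)^k}{k!}\,\phi(x)\,d\mu(x),
\]
subject to $\int p\phi\,d\mu=\theta(p)$ for all $p\in\cP$. The Lagrange
condition states that, for some $p\in\cP$ and all design points $x$,
\[
\phi(x)=p(x)-\int_x^t\frac{(x-u)^k}{k!}\,\gamma^2(u)g(u)\,du .
\]
Setting $\gamma^2g=0$ outside $[t_1,t]$, we use this formula to extend $\phi$
to $\mathbb R$. Then $\phi^{(k+1)}=\gamma^2g$. For $u\le t$ put
\[
\lambda_u(p)=\int_{x\le u}p\phi\,d\mu,\qquad
V(u)=\int_{x\le u}\phi^2d\mu+\int_{-\infty}^u\gamma^2g^2\,ds .
\]
Taylor's formula with integral remainder gives, whenever $r^{(k)}$ is
absolutely continuous,
\begin{equation}\label{green}
\lambda_u(T_ur)=\int_{x\le u}r\phi\,d\mu+\int_{-\infty}^ur^{(k+1)}g\,ds .
\end{equation}
In particular, $V(u)=\lambda_u(T_u\phi)$ and $\theta(\phi)=V(t)$. The number
$V(t)$ is the corresponding diagonal entry of $DP(t)D^*$.

In the true model \eqref{model}, the variance of the estimate is at most
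$V(t)$. Its maximal bias is $b(t)$, where
\[
b(u)=\sup_{r\in\Sigma}\Big|\int_{x\le u}(r-T_ur)\phi\,d\mu\Big| .
\]

\begin{lemma}\label{loc}
For $u\le t$ and $p\in\cP$,
\begin{equation}\label{A}
|\lambda_u(p)|\le C_1|p|_{u,h(u)}\sqrt{V(u)},\qquad C_1=C_1(\beta).
\end{equation}
If $h=h(u)<\infty$ and $h(s)\le\Lambda h$ for all $s\in[u-h/2,u]$, then
\begin{equation}\label{A'}
|\lambda_u(p)|\le C(\beta,\Lambda)\,|p|_{u,h}\sqrt{V(u)-V(u-h/2)} .
\end{equation}
\end{lemma}

\begin{proof}
For $u<t_1$ we have $\lambda_u=0$. Let $u\ge t_1$, $|p|_{u,h}=1$ and
$I=[u-h/2,u]$.

For \eqref{A'}, apply \eqref{green} to $r=\chi p$, where the smooth cutoff
$\chi$ vanishes to the left of $I$ and equals $1$ near $u$. We can arrange
that $|r|\le Ch^\beta$ and $|r^{(k+1)}|\le Ch^{\alpha-1}$ on $I$. By
\eqref{H1}, $h/2\le h(s)\le\Lambda h$ on $I$. With \eqref{H2} this gives
\[
\int_Ir^2d\mu+\int_I(r^{(k+1)})^2\gamma^{-2}ds\le C(\beta,\Lambda),
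\]
and the Cauchy--Schwarz inequality yields \eqref{A'}.

Let $C_*$ be the best constant in \eqref{A} for the given design and $\phi$.
It is finite by the Cauchy--Schwarz inequality, since $h$ is bounded on
$[t_1,t]$. Fix $\Lambda$ with $e\Lambda^{-\alpha}=1/2$. Either \eqref{A'}
applies, or $h(s)>\Lambda h$ for some $s\in I$. In the second case,
\eqref{norm} and \eqref{H2} give
\[
|\lambda_u(p)|\le|\lambda_s(p)|+\int_{(s,u]}|p\phi|\,d\mu
\le(C_*/2+C)\sqrt{V(u)} .
\]
Thus $C_*\le\max\{C(\beta,\Lambda),C_*/2+C\}$, which proves \eqref{A}.
\end{proof}

\subsection{Smoothness of the weights}

\begin{lemma}\label{smooth}
For $u\le t$, the H\"older constant of $\phi^{(k)}$ on $(-\infty,u]$ is at
most $C_2\sqrt{V(u)}$, where $C_2=C_2(\beta)$.
\end{lemma}

\begin{proof}
The case $V(u)=0$ is trivial, so by homogeneity let $V(u)=1$. Since
$g(s)=\lambda_s((\cdot-s)^k/k!)$, \eqref{A} gives $|g|\le C_1h^{-\alpha}$.
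Hence $|\phi^{(k+1)}|\le Ch^{\alpha-1}$ on $(-\infty,u]$. This settles the
case $\alpha=1$.

Let $\alpha<1$. Take an interval $I\subset(-\infty,u]$ of length $\ell$ and a
subinterval $I'$ on which $|\phi^{(k)}|\ge\ell^\alpha$. We claim that
\begin{equation}\label{level}
|\{s\in I':h(s)\le z\}|\le Cz,\qquad z>0.
\end{equation}
If $h(s)\le z$, then $\mu((s-2z,s])\ge cz^{-2\beta}$ by \eqref{H1}. So
$|\phi|\le Cz^\beta$ at some point of $(s-2z,s]$. If the set in \eqref{level}
has measure greater than $(3k+5)z$, we obtain $k+1$ points of $I'$, at mutual
distances at least $z$, at which $|\phi|\le Cz^\beta$. The divided difference
of $\phi$ at these points has modulus at most $Cz^\alpha$ and at least
$\ell^\alpha/k!$. Hence $\ell\le Cz$, and \eqref{level} holds in this case
too.

It follows that
\[
\int_{I'}|\phi^{(k+1)}|\,ds\le C\int_0^\infty z^{\alpha-2}\min(z,\ell)\,dz
\le C\ell^\alpha .
\]
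So $\phi^{(k)}$ varies by at most $C\ell^\alpha$ on each component of
$\{x\in I:|\phi^{(k)}(x)|>\ell^\alpha\}$. By continuity, its oscillation on
$I$ is at most $C\ell^\alpha$.
\end{proof}

\subsection{The bias}
We need an interpolation lemma. The use of Helly's theorem for interpolation
with error bars is familiar from Whitney's problem \cite{F}.

\begin{lemma}\label{helly}
Let $I$ be an interval of length at most $\ell$, let $0\le j\le k$, and let
$\phi,r\in C^j(I)$ satisfy $|r^{(j)}|\le\ell^{\beta-j}\le|\phi^{(j)}|$. Then
some $q\in\cP$ satisfies $|r-q|\le w:=\min(|\phi|,\ell^\beta)$ on $I$.
\end{lemma}

\begin{proof}
For $j=0$ take $q=0$. For $j\ge1$ we look for $q$ of degree less than $j$.
Each point of $I$ imposes a closed convex constraint on $q\in\mathbb R^j$,
and any $j$ distinct points confine $q$ to a compact set. By Helly's theorem
it suffices to satisfy the constraints at $j+1$ distinct points
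$x_0,\dots,x_j$.

Put $d_l=1/\prod_{m\ne l}(x_l-x_m)$. The value vectors of our polynomials
form the hyperplane $\sum d_ly_l=0$. So the constraints can be met if
\[
\Big|\sum d_lr(x_l)\Big|\le\sum|d_l|\,w(x_l).
\]
The left side is a divided difference and is at most $\ell^{\beta-j}/j!$. If
some $w(x_l)=\ell^\beta$, the right side is at least $\ell^{\beta-j}$.
Otherwise it is at least $|\sum d_l\phi(x_l)|\ge\ell^{\beta-j}/j!$.
\end{proof}

\begin{lemma}\label{step}
If $v\le t$ and $V(v)>0$, there is $s<v$ such that
\[
V(s)\le(1-c)V(v),\qquad b(v)\le b(s)+C\sqrt{V(v)} .
\]
\end{lemma}

\begin{proof}
Let $V(v)=1$ and $p=T_v\phi$. Then $p\ne0$, because $\lambda_v(p)=1$. Define
$H$ by $|p|_{v,H}=K$, where $K=K(\beta)$ is a large constant. Let
$r\in\Sigma$; we may assume $T_vr=0$. By \eqref{taylor} and
Lemma~\ref{smooth}, for $x\le v$ and $j\le k$,
\begin{equation}\label{near}
|r^{(j)}(x)|\le(v-x)^{\beta-j},\qquad
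|(\phi-p)^{(j)}(x)|\le C_2(v-x)^{\beta-j}.
\end{equation}

\emph{Step 1: a partition.} Put $\ell_m=(4/5)^mH$, $m\ge0$. Divide
$[v-\ell_m,v-\ell_{m+1}]$ into $k+1$ equal parts. The interior of one of them
contains the real part of no complex zero of $p$. Let $W_m$ be the middle
third of that part, and let $u_m$ be the right end of $W_m$. The intervals
$I_m=(u_m,u_{m+1}]$ cover $(u_0,v)$, and
$c\ell_m\le|I_m|\le\frac9{25}\ell_m$.

Call $m$ \emph{bad} if a zero $z$ of $p$ lies within $\ell_m/5$ of $I_m$, and
\emph{good} otherwise. In the bad case
$\frac{11}{25}\ell_m\le|v-z|\le\frac65\ell_m$, so there are at most $C$ bad
indices.

Let $x\in W_m$ with $m$ arbitrary, or $x\in I_m$ with $m$ good. Every zero
$z$ of $p$ satisfies $|x-z|\ge c\ell_m$. Hence $|y-z|\le C|x-z|$ for
$y\in[v-\ell_m,v]$, and
\[
|p(x)|\ge c\max_{[v-\ell_m,v]}|p|\ge cK\ell_m^\beta .
\]
For large $K$, \eqref{near} gives $|\phi(x)|\ge\ell_m^\beta\ge|r(x)|$.

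This has two consequences. First, the good intervals together contribute at
most $\int_{x\le v}\phi^2d\mu\le1$ to $\int|r\phi|\,d\mu$. Second,
$\mu(W_m)\le\ell_m^{-2\beta}$ for every $m$. By \eqref{H1}, \eqref{norm} and
\eqref{A},
\begin{equation}\label{ends}
h(u_m)\ge c\ell_m,\qquad |\lambda_{u_m}(q)|\le C|q|_{u_m,\ell_m}\quad(q\in\cP).
\end{equation}

\emph{Step 2: the bad intervals.} We have $|p|_{u_m,\ell_m}\ge K/e$. Let the
maximum in this norm be attained at the index $j$. Since $e^{9/25}-1<1/2$,
Taylor's formula gives $|p^{(j)}|\ge K\ell_m^{\beta-j}/(2e)$ on $I_m$. For
large $K$, \eqref{near} shows that Lemma~\ref{helly} applies on $I_m$ with
$\ell=\ell_m$. The resulting polynomial satisfies $|r-q|\le|\phi|$ and
$|q|\le2\ell_m^\beta$ on $I_m$. By \eqref{ends},
\[
\Big|\int_{I_m}r\phi\,d\mu\Big|\le\int_{I_m}\phi^2d\mu
+|\lambda_{u_{m+1}}(q)-\lambda_{u_m}(q)|\le C .
\]
Now fix $K$ and write $u=u_0$. As $r(v)=0$, we have shown that
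\begin{equation}\label{zone}
\Big|\int_{(u,v]}r\phi\,d\mu\Big|\le C .
\end{equation}

\emph{Step 3: the choice of $s$.} If $u<t_1$, take $s=u$. Then $V(s)=0$, and
\eqref{zone} proves the lemma. Otherwise put $h=h(u)$, so that $h\ge cH$ by
\eqref{ends}.

Let $s\in[u-h/2,u]$. Then $v-s\le Ch$ and $h(s)\ge h/2$. By \eqref{near} and
\eqref{norm},
\[
|T_sr|_{s,h}\le C,\qquad |T_s\phi|_{s,h}\le C_3,\qquad C_3=C_3(\beta).
\]
Consider the identity
\[
\int_{x\le v}r\phi\,d\mu=\int_{x\le s}(r-T_sr)\phi\,d\mu+\lambda_s(T_sr)
+\int_{(s,u]}r\phi\,d\mu+\int_{(u,v]}r\phi\,d\mu .
\]
The last three terms are bounded by \eqref{A}, \eqref{H2} and \eqref{zone}
respectively. So $b(v)\le b(s)+C$ for every such $s$.

Fix $\Lambda>1$ with $C_1C_3\Lambda^{-\alpha}\le1/2$. Suppose that
$h(s)>\Lambda h$ for some $s\in[u-h/2,u]$. Then \eqref{A} with $p=T_s\phi$
gives $\sqrt{V(s)}\le C_1|T_s\phi|_{s,h(s)}\le1/2$, and we take this $s$.
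Otherwise take $s=u-h/2$. By \eqref{A'},
\[
V(u)=\lambda_u(T_u\phi)\le C\sqrt{V(u)-V(s)} .
\]
Hence $V(s)\le V(u)-cV(u)^2\le1-c$, where we take $c\le1/2$ and use
$V(u)\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
Let $b_*$ be the least number such that $b(v)\le b_*\sqrt{V(v)}$ for all
$v\le t$. It is finite by the Cauchy--Schwarz inequality. Lemma~\ref{step}
gives $b_*\le\sqrt{1-c}\,b_*+C$, so $b_*\le C$. The risk of the filter is
therefore at most $CV(t)$.

For the second inequality we may assume $V(t)>0$ and $C_2\ge1$. By
Lemma~\ref{smooth}, the function $f=\phi/(C_2\sqrt{V(t)})$ belongs to
$\Sigma$. It satisfies $\|f\|_\mu\le1$ and $\theta(f)=\sqrt{V(t)}/C_2$.
Lemma~\ref{mod} gives $V(t)\le eC_2^2R^*$. Summation over the rows of $D$
completes the proof. \qed

\section{Concluding remark}

The accuracy of on-line tracking is limited by the observations and hardly
at all by memory. For every design, $k+1$ linear statistics give the minimax
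risk up to a constant, and a number of statistics polynomial in $1/\eps$
gives it up to $1+\eps$. Both estimators require $\beta$, $L$ and the
variances to be known. We have not studied the running time of the output
step in Theorem~\ref{T1}, beyond noting that the size of that problem is
bounded. Nor have we found the best exponent in the memory bound: for
$\beta=1$ and linear trackers, it lies between $1/3$ and $4$.

\end{document}
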